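# A short proof of high-dimensional consistency for neutral-data comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the high-dimensional consistency theorem for neutral-data comparisons in Gaussian model choice (Spitzner, 2011, Theorem 3). One derivative and two applications of Markov's inequality yield a finite-sample bound on the expected posterior probability of the wrong models, and the theorem follows by substitution. The printed statement needs two amendments, on which its original proof also relies: the signal condition must use the upper bound on component dimension, and the neutral thresholds must be at most of the order of the error degrees of freedom. Examples show that it is false without either one. The amended theorem is proved in full, with an exponential rate and without its upper limit on prior diffuseness. Convergence is in mean, and is almost sure when the thresholds grow faster than $\log n$.

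**Keywords:** neutral-data comparisons; posterior consistency; model choice in high dimensions; Chernoff bounds.

## 1 Introduction

The task considered here is to decide which of many Gaussian mean vectors are zero, when each has its own unknown variance. Spitzner (2011) weighs the evidence for each null hypothesis by a "neutral-data comparison,"

$$
NDC_0=\frac{BF_0(\boldsymbol Y)}{BF_0(\tilde{\boldsymbol Y})},
$$

which divides the Bayes factor at the observed data by its value at imaginary data, $\tilde{\boldsymbol Y}$, that favor neither hypothesis. The principal performance guarantee of that paper is its Theorem 3. It asserts that, under growth conditions recalled below, the resulting posterior probability of the true model tends to one, even with exponentially many hypotheses.

The original proof bounds each posterior error probability by the corresponding odds, and then evaluates the expected odds. This calls for a Poisson-mixture expansion of the non-central $F$ density, hypergeometric functions, a Laplace expansion, and the analysis of a rate function.

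None of these is needed if one keeps the error probability itself, which never exceeds one. That probability is exponentially small whenever the $F$ statistic lies on the correct side of its neutral value by a factor of two. The chance that the statistic fails to do so is the chance that a linear combination of two independent chi-square variables is positive, and Markov's inequality bounds it in one line.

### 1.1 Related literature

The closest work in method is Rossell (2022), who proves model-choice consistency in regression by summing expected posterior probabilities, each bounded by an integral of Bayes-factor tail probabilities. The strategy of passing from expected posterior probabilities to tails is the one used here, except that a single tail probability per component takes the place of the integral. The exponential form of Markov's inequality is the method of Chernoff (1952), which Leeb (2008, Lemma A.1) applies to ratios of independent central chi-square variables. No novelty is claimed for these devices, and no result of these papers is invoked.

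The ultra-high-dimensional regime comes from Fan and Lv (2008). Spitzner (2008) studies related asymptotics for point-null testing, and Spitzner (2019) develops calibrated prior probabilities and multiplicity adjustments. The only earlier proof of the theorem known to the present author is the original one.

### 1.2 Objectives and outline

The aim is a complete proof that uses nothing beyond calculus and the chi-square moment-generating function. Section 2 defines the procedure, recalls the printed theorem, and explains the two amendments. Section 3 states the finite-sample bound and the consistency theorem, and compares them with the original. Section 4 concludes. Proofs are in the appendix, where the first two make up the whole consistency argument and the third verifies the counterexamples.

## 2 The model and asymptotic setup

### 2.1 The procedure

For $i=1,\ldots,p_n$, one observes independent statistics

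$$
\boldsymbol Y_{n,i}\sim N(\boldsymbol\theta_i,\,n^{-1}\sigma_i^2\boldsymbol I)
\quad\text{and}\quad
\nu_{n,2i}\,\hat\sigma_{n,i}^2/\sigma_i^2\sim\chi^2_{\nu_{n,2i}},
\tag{1}
$$

where $\boldsymbol\theta_i$ has dimension $\nu_{n,1i}$. Write $\boldsymbol{\mathcal Y}_n$ for the full data set, and $\Pr$ and $E$ for probability and expectation under (1). The hypotheses are $H_{0i}:\boldsymbol\theta_i=\boldsymbol 0$ and $H_{1i}:\boldsymbol\theta_i\ne\boldsymbol 0$. The true model, $\mathcal M_n^*$, is identified by $A_n^*=\{i\le p_n:\boldsymbol\theta_i=\boldsymbol 0\}$. Set

$$
F_{n,i}=\frac{n\|\boldsymbol Y_{n,i}\|^2}{\nu_{n,1i}\,\hat\sigma_{n,i}^2}
\quad\text{and}\quad
\delta_{n,i}=\frac{n\|\boldsymbol\theta_i\|^2}{\sigma_i^2}.
$$

The prior density of $\sigma_i^2$ is proportional to $1/\sigma_i^2$, which is Spitzner's setting $\kappa_i=\lambda_i=0$. Under $H_{1i}$, the prior has $\boldsymbol\theta_i|\sigma_i^2\sim N(\boldsymbol 0,\sigma_i^2\tau_{n,i}^2\boldsymbol I)$. Put $w_{n,i}=n\tau_{n,i}^2/(1+n\tau_{n,i}^2)$. Given a neutral value $\tilde F_{n,i}>0$, the neutral-data comparison is

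$$
NDC_{n,0i}=\exp\left[\tfrac12\{Q_{n,i}(\tilde F_{n,i})-Q_{n,i}(F_{n,i})\}\right],
\tag{2}
$$

where

$$
Q_{n,i}(F)=(\nu_{n,1i}+\nu_{n,2i})\log\frac{\nu_{n,2i}+\nu_{n,1i}F}{\nu_{n,2i}+(1-w_{n,i})\nu_{n,1i}F}.
\tag{3}
$$

These formulas remain meaningful at $w_{n,i}=1$, the limit of an infinitely diffuse prior.

As in the original theorem, every corrected prior null probability is $1/2$. This means that the posterior odds of $H_{0i}$ equal $NDC_{n,0i}$. The posterior probability of the true model is

$$
P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]=\prod_{i\in A_n^*}\frac{NDC_{n,0i}}{1+NDC_{n,0i}}\;\prod_{i\notin A_n^*}\frac{1}{1+NDC_{n,0i}}.
\tag{4}
$$

### 2.2 The printed theorem and two amendments

Theorem 3 of Spitzner (2011) takes $\tilde F_{n,i}=1+r_n/\sqrt{\nu_{n,1i}}$, with $r_n>0$. It assumes positive bounds

$$
\nu_{n,1*}<\nu_{n,1i}<\nu_{n,1}^*,\qquad nc_i<\nu_{n,2i},\qquad w_{n*}<w_{n,i}<w_n^*,
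$$

in which $\nu_{n,1}^*=o(n)$, $w_{n*}\to1$, and $c_i$ does not depend on $n$. Writing $D_n=\min_{i\notin A_n^*}\|\boldsymbol\theta_i\|^2/\sigma_i^2$, it concludes that $P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]\to1$ if

$$
\frac{-\sqrt{\nu_{n,1}^*}\log(1-w_n^*)}{r_n}\to0,\qquad
\frac{\log p_n}{r_n\sqrt{\nu_{n,1*}}}\to0,\qquad
\frac{r_n\sqrt{\nu_{n,1*}}}{nD_n}\to0.
\tag{5}
$$

Call all of these the *printed hypotheses*. The amendments are

$$
\text{(A1)}\quad \frac{r_n\sqrt{\nu_{n,1}^*}}{nD_n}\to0,
\qquad\qquad
\text{(A2)}\quad \max_i\frac{r_n\sqrt{\nu_{n,1i}}}{\nu_{n,2i}}=O(1).
$$

Condition (A1) corrects an apparent misprint in the third limit of (5). It is $r_n\sqrt{\nu_{n,1}^*}$ that is compared with $nD_n$ in the last display of the original proof.

Condition (A2) makes a tacit uniformity explicit. The original proof replaces $Q_{n,i}(\tilde F_{n,i})$ by $w_{n,i}\nu_{n,1i}\tilde F_{n,i}$ in all components at once. In the intended regime, where $\nu_{n,1i}\le\nu_{n,2i}$, formula (3) gives

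$$
Q_{n,i}(\tilde F_{n,i})\le2\nu_{n,2i}\log(1+\nu_{n,1i}\tilde F_{n,i}/\nu_{n,2i}),
$$

so that replacement requires (A2). Moreover, (A2) follows from (A1) whenever $\inf_i c_i>0$ and $D_n=O(1)$.

No proof could avoid amending the statement.

**Proposition 1.** *The printed hypotheses do not imply that $P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]\to1$ in probability, even if any one of the following is also assumed:*

*(i) (A2), $\inf_i c_i>0$, and $D_n=O(1)$;*

*(ii) (A1) and $D_n=O(1)$;*

*(iii) (A1) and $\inf_i c_i>0$.*

*With both (A1) and (A2), they do not imply almost sure convergence for every joint distribution of $\boldsymbol{\mathcal Y}_1,\boldsymbol{\mathcal Y}_2,\ldots$.*

The last assertion reflects that (1) describes each $n$ separately. Spitzner (2011, sec. 3.1) handles this by making almost sure convergence part of the construction of the model. Theorem 2, below, covers that interpretation, and also gives a condition under which no special construction is needed.

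## 3 Consistency in high dimensions

### 3.1 A finite-sample bound

The bound is expressed through the neutral threshold, $t_{n,i}$, and a version of it that is discounted for estimation of the variance:

$$
t_{n,i}=\nu_{n,1i}\tilde F_{n,i}
\quad\text{and}\quad
h_{n,i}=\frac{t_{n,i}}{(1+2t_{n,i}/\nu_{n,2i})^2}.
$$

**Theorem 1.** *Fix $n$ and assume (1)–(4). Suppose that $1/4\le w_{n,i}\le1$ for all $i$, that $h_{n,i}\ge8\nu_{n,1i}$ for $i\in A_n^*$, and that $\delta_{n,i}\ge8t_{n,i}$ for $i\notin A_n^*$. Then*

$$
E\big\{1-P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]\big\}\le2\sum_{i=1}^{p_n}e^{-h_{n,i}/16}.
\tag{6}
$$

The constants are chosen for ease of checking and are not optimal.

### 3.2 The consistency theorem

**Theorem 2.** *Assume (1)–(4), with $\tilde F_{n,i}=1+r_n/\sqrt{\nu_{n,1i}}$, $r_n>0$, and all $w_{n,i}\in[1/4,1]$ for large $n$. Write $s_{n,i}=r_n\sqrt{\nu_{n,1i}}$ and $s_n=\min_i s_{n,i}$. Suppose that (A2) holds and that*

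$$
\max_i\frac{\sqrt{\nu_{n,1i}}}{r_n}\to0,\qquad
\frac{\log p_n}{s_n}\to0,\qquad
\max_{i\notin A_n^*}\frac{s_{n,i}}{\delta_{n,i}}\to0,
\tag{7}
$$

*where an empty maximum is zero.*

*(i) For some $c>0$ and all large $n$, $E\{1-P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]\}\le e^{-cs_n}$. Since $s_n\to\infty$, it follows that $P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]\to1$ in mean and in probability.*

*(ii) The convergence is almost sure for some joint distribution of $\boldsymbol{\mathcal Y}_1,\boldsymbol{\mathcal Y}_2,\ldots$ with marginals (1). If $\log n=o(s_n)$, it is almost sure for every such distribution.*

*In particular, (i) and (ii) hold under the printed hypotheses, amended by (A1) and (A2).*

### 3.3 Comparisons

Besides supplying a rate, Theorem 2 weakens the amended hypotheses in two main ways. First, each signal is compared only with its own threshold. Second, the factor $-\log(1-w_n^*)$ has disappeared. That factor enters the original proof through the null expectation $E\,e^{Q_{n,i}(F_{n,i})/2}=(1-w_{n,i})^{-\nu_{n,1i}/2}$, which is never needed here. The prior may therefore be arbitrarily diffuse, and $w_{n,i}=1$ is allowed.

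The condition $\log n=o(s_n)$ is automatic in the cases that motivate the original theorem. If $p_n\ge n^\eta$ for some $\eta>0$, it follows from the second limit in (5). If some $\tau_{n,i}$ is held fixed, it follows from the first, because $-\log(1-w_{n,i})=\log(1+n\tau_{n,i}^2)$.

For example, consider Spitzner's application to the regime of Fan and Lv (2008). Here $\nu_{n,1i}=1$, $\log p_n=O(n^a)$, and $1/D_n=O(n^b)$, for positive $a$ and $b$ with $a<1-b$. Suppose $\inf_i c_i>0$, and set $r_n=n^{(1+a-b)/2}$. The exponent of $r_n$ lies strictly between $a$ and $1-b$, so (A2) and (7) hold. The procedure is thus almost surely consistent for any choice of $w_{n,i}\in[1/4,1]$.

## 4 Conclusions

High-dimensional consistency of neutral-data comparisons rests on two facts. The log posterior odds vanish at the neutral value and move away from zero at a controlled rate, and the $F$ statistic rarely comes within a factor of two of crossing that value. These facts prove the amended theorem with no asymptotic expansion, so uniformity over a growing number of components needs no separate argument. Independence across components is never used in bounding (4). Hence (6) also holds for dependent components, if the product (4) is retained as a score for selecting a model.

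## Appendix

*Proof.* (Theorem 1) Let $\varepsilon_i$ be the posterior probability of the false hypothesis in component $i$. By (4),

$$
1-P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]=1-\prod_i(1-\varepsilon_i)\le\sum_i\varepsilon_i .
$$

It therefore suffices to fix a component, drop the subscripts, and show that $E\varepsilon\le2e^{-h/16}$.

Write $k=\nu_{n,1i}$, $m=\nu_{n,2i}$, and $L=1+2t/m$, so that $h=t/L^2\le t/L$. By (1), the statistic $T=kF$ equals $mX/V$ for independent $X\sim\chi^2_k(\delta)$ and $V\sim\chi^2_m$. Let $B$ be the event $\{T>t/2\}$ if the null hypothesis is true, and the event $\{T<2t\}$ otherwise.

*Outside $B$, the error is small.* By (3), the function $q(x)=Q(x/k)$ increases on $[0,\infty)$, and

$$
q'(x)=\frac{wm(k+m)}{(m+x)\{m+(1-w)x\}}\ge\frac1{4L^2}\qquad\text{for }0\le x\le2t.
$$

Thus both $q(t)-q(t/2)$ and $q(2t)-q(t)$ are at least $h/8$. By (2), the posterior odds of the false hypothesis are at most $e^{-h/16}$ outside $B$, and hence so is $\varepsilon$. Since $\varepsilon\le1$ everywhere, $E\varepsilon\le e^{-h/16}+\Pr(B)$.

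*The event $B$ is rare.* Use Markov's inequality, $\Pr(Z>0)\le Ee^Z$, together with $y/(1+y)\le\log(1+y)\le y$ for $y\ge0$, and

$$
Ee^{uW}=(1-2u)^{-d/2}\,e^{u\lambda/(1-2u)}\qquad\text{for }W\sim\chi^2_d(\lambda)\text{ and }u<1/2.
$$

Under the null hypothesis, $\delta=0$ and $k\le h/8$, so

$$
\Pr(B)\le E\exp\Big(\frac X4-\frac{tV}{8m}\Big)
=2^{k/2}\Big(1+\frac t{4m}\Big)^{-m/2}
\le\exp\Big(\frac k2-\frac t{8L}\Big)\le e^{-h/16}.
$$

Under the alternative, $\delta\ge8t$, so

$$
\Pr(B)\le E\exp\Big(\frac{tV}{2mL}-\frac X{4L}\Big)
\le\Big(1+\frac t{m+t}\Big)^{m/2}e^{-\delta/(4L+2)}
\le\exp\Big(\frac tL-\frac\delta{6L}\Big)\le e^{-h/3}.
$$

In both cases $E\varepsilon\le2e^{-h/16}$. □

*Proof.* (Theorem 2) Here $t_{n,i}=\nu_{n,1i}+s_{n,i}$. The first limit in (7) says that $\nu_{n,1i}/s_{n,i}\to0$ uniformly in $i$, and it gives $s_n\ge r_n\to\infty$. So $s_{n,i}\le t_{n,i}\le2s_{n,i}$ for large $n$, and (A2) provides a constant $K$ such that $h_{n,i}\ge s_{n,i}/K$ for all $i$. The first and third limits now give the hypotheses of Theorem 1 for large $n$. By the second limit, the bound (6) is eventually at most

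$$
2p_ne^{-s_n/(16K)}\le e^{-s_n/(32K)},
$$

which proves (i).

For (ii), put $\xi_n=1-P[\mathcal M_n^*|\boldsymbol{\mathcal Y}_n]$. If $\log n=o(s_n)$, then $E\sum_n\xi_n<\infty$, so $\xi_n\to0$ almost surely. In general, take one variable $U$, uniform on $(0,1)$, and draw each $\boldsymbol{\mathcal Y}_n$ from its conditional distribution given that $\xi_n$ equals its own $U$-quantile. This preserves (1), and Markov's inequality gives $\xi_n\le E\xi_n/(1-U)\to0$ almost surely.

Finally, under the printed hypotheses, $w_{n*}\to1$ forces $-\log(1-w_n^*)\to\infty$ and eventually $w_{n,i}\ge1/4$. The first two limits in (5) therefore imply the first two in (7), and (A1) implies the third. □

*Proof.* (Proposition 1) Unless stated otherwise, take $\sigma_i=\tau_{n,i}=1$, $\nu_{n,1i}=1$, $\nu_{n,2i}=n$, $c_i=1/2$, $\theta_1=1$, and $\theta_i=0$ for $i>1$. Let $\nu_{n,1*}$ be half the smallest dimension and $\nu_{n,1}^*$ twice the largest. Let $1-w_n^*$ and $1-w_{n*}$ be half and twice the common value of $1-w_{n,i}$. In each example, the required hypotheses follow by substitution, for large $n$. In the notation of the proof of Theorem 1, a single component with $T$ on the wrong side of $t$ makes (4) at most $1/2$.

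(i) Take $p_n=\lfloor\sqrt n\rfloor$, $\nu_{n,1i}=i$, $\|\boldsymbol\theta_i\|^2=1/i$, and $r_n=n^{1/3}$. The last component is non-null and has $ET=n(k+\delta)/(n-2)=O(n^{1/2})$, while $t$ is of order $n^{7/12}$. Hence $\Pr(T<t)\to1$.

(ii) Take $p_n=2n$, $\nu_{n,2i}=\lceil n/i\rceil$, $c_i=1/(2i)$, and $r_n=\sqrt n$. For each of the $n$ null components with $i>n$, the statistic $T$ is the square of a standard Cauchy variable, so $\Pr(T>t)$ is of order $n^{-1/4}$. By independence, at least one of them has $T>t$ with probability tending to one.

(iii) Take $p_n=n$, every $\nu_{n,1i}=k=\lfloor\sqrt n\rfloor$, $\boldsymbol\theta_1=(2,4,\ldots,2^k)$, and $r_n=n^4$. Whatever the data,

$$
q(T)-q(t)\le(k+m)\log\frac{m+(1-w)t}{(1-w)(m+t)}\le\frac{(k+m)m}{(1-w)t}\to0.
$$

The true hypothesis in the first component therefore has posterior probability at most $1/2+o(1)$. The boundedness of $q$ used here is the "information paradox" discussed in Liang et al. (2008).

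For the last assertion, take $p_n=\lceil\log n\rceil$, $n\tau_{n,i}^2=\log n$, and $r_n=\sqrt{\log n}$, with data independent across $n$. The second component is null, and

$$
\Pr(T>t)\ge\Pr(V\le2m)\Pr(X>2t)\ge\tfrac12\Pr(\chi_1^2>2t)=n^{-o(1)}.
$$

By the second Borel–Cantelli lemma, with probability one, (4) is at most $1/2$ infinitely often. □
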